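# Why Does the Label Cost–Generator Cost Decomposition Hold? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing, Song and Cheng (2022) decompose the excess risk of adversarial training with generated data into a label cost, a generator cost and a cross term. We give a short, self-contained proof for both of their losses, with sub-Gaussian attributes and noise of finite variance. If a convex minimizer is far from its linear prediction, then the gradient error is large on an entire ball. Integrating over this ball gives the expansion directly in mean square, without a consistency step, uniform convergence or a tail bound for the estimator. The printed statement needs one correction: the Hessian to invert is that of the training mixture. We prove this general form, recover the printed form whenever the two Hessians agree asymptotically, and show that it can fail otherwise.

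## 1 Introduction

Robust models are often trained in two stages. A clean model labels a pool of extra inputs, and adversarial training is then run on the enlarged sample (Carmon et al., 2019; Gowal et al., 2021). For linear and logistic regression, Theorem 1 of Xing et al. (2022) separates the resulting excess risk into the contributions of the pseudolabels and of the generator.

Their argument first establishes consistency and then expands the first-order condition at the estimator. This requires control of the empirical gradient at a random point, although the gradient of the adversarial square loss is discontinuous. Moreover, an expansion that holds with probability tending to one does not determine an expected risk. This suggests the question

*Q1: Can the expansion and the expected risk be obtained together, from moment bounds at nonrandom points?*

The expansion also uses the Hessian under the real distribution, even when most of the training sample is generated. We therefore ask

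*Q2: When is this the correct Hessian?*

**Contributions** First, we answer *Q1* with one inequality, proved in Lemma 1. It bounds the squared error of the linear prediction in terms of an integral of the gradient error. Fubini's theorem then reduces the problem to the fourth moment of an independent sum. No theorem on M-estimators, empirical processes or convergence of convex functions is used.

Second, we answer *Q2*. The correct matrix is the mixture Hessian $H$ defined below. The original formulas follow when $H$ converges to the real-data Hessian, as the original proof sketch implicitly requires. Example 1 satisfies the original assumptions, and there the printed risk is 25 times too large.

## 2 Adversarial Training

Let $X\in\mathbb R^d$ be independent of a noise variable $\varepsilon$, and write $Y_\beta$ for the label produced by a parameter $\beta$.

- For regression, $Y_\beta=X^\top\beta+\varepsilon$ with $\mathbb E\varepsilon=0$.
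- For classification, $Y_\beta=1\{f_\beta(X)\ge\varepsilon\}$, where $f_\beta(x)=1/(1+e^{x^\top\beta})$ and $\varepsilon\sim\mathrm{Unif}[0,1]$.

Maximizing the square or logistic loss over an $\mathcal L_2$ attack of strength $\epsilon\ge0$ gives the familiar convex losses
$$
l_\epsilon(x,y,\theta)=(|x^\top\theta-y|+\epsilon\|\theta\|)^2
\quad\text{and}\quad
l_\epsilon(x,y,\theta)=\log\big(1+e^{(2y-1)x^\top\theta+\epsilon\|\theta\|}\big).
$$
The true parameter is $\theta_0$ and the true law of $X$ is $\mathcal P_0$. The adversarial risk $R(\theta,\epsilon)=\mathbb E_{\mathcal P_0}l_\epsilon(X,Y_{\theta_0},\theta)$ is minimized at $\theta_\epsilon$.

The sample $S_1$ consists of $n_1$ independent labeled observations. Minimizing its average loss gives the vanilla estimator $\widehat\theta(\epsilon)$, and in particular the clean estimator $\widehat\theta(0)$. Independently of $S_1$, the sample $S_2$ consists of $n_2$ independent pairs $(X,\varepsilon)$ with $X\sim\mathcal P_a$. They receive the pseudolabels $\widehat y=Y_{\widehat\theta(0)}$. We treat the generator $\mathcal P_a$ as nonrandom, conditioning on it if necessary. With $N=n_1+n_2$ and $\alpha=n_1/N$, the estimator $\widetilde\theta(\epsilon)$ minimizes
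$$
\widetilde R(\theta,\epsilon)=\frac1N\Big(\sum_{S_1}l_\epsilon(x,y,\theta)+\sum_{S_2}l_\epsilon(x,\widehat y,\theta)\Big).
$$

Let $u(\theta)=\theta/\|\theta\|$, with $u(0)=0$ and $\operatorname{sgn}(0)=0$. The chain rule gives a subgradient $\psi(\theta,\beta)$ of $\theta\mapsto l_\epsilon(X,Y_\beta,\theta)$, which we call the score. For regression, with $\rho=X^\top(\theta-\beta)-\varepsilon$,
$$
\psi(\theta,\beta)=2\rho X+2\epsilon^2\theta+2\epsilon|\rho|\,u(\theta)+2\epsilon\|\theta\|\operatorname{sgn}(\rho)X.\tag{1}
$$
For classification,
$$
\psi(\theta,\beta)=Y_\beta\,\phi_+(\theta)+(1-Y_\beta)\,\phi_-(\theta),\qquad
\phi_\pm(\theta)=\frac{\pm X+\epsilon u(\theta)}{1+e^{\mp X^\top\theta-\epsilon\|\theta\|}}.\tag{2}
$$
Write $\psi^*=\psi(\theta_\epsilon,\theta_0)$, and let $\Psi_0,\Psi_a$ be the means of $\psi$ under $\mathcal P_0,\mathcal P_a$ at fixed arguments. A mean of subgradients is a subgradient of the mean loss. Thus $\Psi_0$ and $\Psi_a$ equal the population gradients wherever those exist.

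## 3 Related Literature

**Generated data** The decomposition is due to Xing et al. (2022). Our comparison is with their statement and the proof sketch in their Section 6; their appendix was not available to us. Xing (2023) treats Gaussian regression with $d$ proportional to $n_1$ and $n_2=\infty$. A Hessian depending on the mixing weight also appears in the analysis of surrogate data by Jain et al. (2024).

**Convex M-estimation** The closest general method is the convexity argument of Haberman (1989), Niemiro (1992) and Hjort & Pollard (1993); see also Brunel (2025). It already avoids a separate consistency proof, by upgrading pointwise convergence to locally uniform convergence and comparing minimizers. That argument gives an expansion in probability. Expected risks need a further uniform integrability argument for the estimator, as in Nishiyama (2010) and Kato (2011). Lemma 1 replaces all three steps.

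**Borrowed ideas** Testing a minimizer against gradients at other points goes back to Minty (1962), and Ferger (2023) uses the one-dimensional version for tail bounds. Controlling a random function by an integral whose mean is computed by Fubini's theorem is familiar from Garsia et al. (1970). Differentiating only after taking expectations follows Huber (1967). We have not seen these ideas combined as in Lemma 1.

## 4 Main Result

### 4.1 General Convergence Result

Limits are taken as $n_1\to\infty$, with $d,\epsilon,\theta_0,\mathcal P_0$ and the noise law fixed. Both $n_2$ and $\mathcal P_a$ may depend on $n_1$. The first assumption is that of Xing et al. (2022).

**Assumption 1.**

*A1. The model is one of the two in Section 2, the laws $\mathcal P_0$ and $\mathcal P_a$ are sub-Gaussian, and $\mathbb E\varepsilon^2<\infty$.*

*A2. The bias $b=(1-\alpha)\Psi_a(\theta_\epsilon,\theta_0)$ satisfies $\|b\|=o(1/\log n_1)$.*

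The original statement also involves derivatives, inverses and expectations whose existence it leaves implicit. We read them as follows.

**Assumption 2.**

*B1. The Hessians $\Sigma_\epsilon=\nabla^2R(\theta_\epsilon,\epsilon)$ and $\Sigma_0=\nabla^2R(\theta_0,0)$ exist and are invertible. The total derivative $\widetilde\Sigma_\epsilon=\partial_\beta\Psi_a(\theta_\epsilon,\theta_0)$ exists. If $\mathcal P_a$ varies with $n_1$, its sub-Gaussian norm and $\widetilde\Sigma_\epsilon$ stay bounded, and the remainder defining this derivative is uniform.*

*B2. The estimators are measurable minimizers over a fixed closed ball $\Theta$, arbitrarily large, with $\theta_0$ and $\theta_\epsilon$ in its interior.*

Remark 1 explains why expectations require a convention such as B2. No density is assumed for $X$ or for the regression noise.

The derivative $\Sigma_\epsilon^a=\partial_\theta\Psi_a(\theta_\epsilon,\theta_0)$ exists and is bounded, by Lemma 2 below. Put
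$$
H=\alpha\Sigma_\epsilon+(1-\alpha)\Sigma_\epsilon^a,\qquad r=n_1^{-1/2}+\|b\|.
$$
We write $\|x\|_A^2=x^\top Ax$, and $U=o_2(r)$ when $\mathbb E\|U\|^2=o(r^2)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $H$ be uniformly positive definite. Define*
$$
E_1=(1-\alpha)H^{-1}\big\{\Psi_a(\theta_\epsilon,\widehat\theta(0))-\Psi_a(\theta_\epsilon,\theta_0)\big\},\qquad
E_2=\frac{H^{-1}}N\sum_{S_1,S_2}\psi_i^*.
$$
*Then*
$$
\theta_\epsilon-\widetilde\theta(\epsilon)=E_1+E_2+o_2(r),\qquad
E_1=(1-\alpha)H^{-1}\widetilde\Sigma_\epsilon(\widehat\theta(0)-\theta_0)+o_2(r),\tag{3}
$$
*and*
$$
\begin{aligned}
\mathbb ER(\widetilde\theta(\epsilon),\epsilon)-R(\theta_\epsilon,\epsilon)
&=\tfrac12\mathbb E\|\widetilde\theta(\epsilon)-\theta_\epsilon\|^2_{\Sigma_\epsilon}+o(r^2)\\
&=\underbrace{\tfrac12\mathbb E\|E_1\|^2_{\Sigma_\epsilon}}_{\text{label cost}}
+\underbrace{\tfrac12\mathbb E\|E_2\|^2_{\Sigma_\epsilon}}_{\text{generator cost}}
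+\mathbb EE_1^\top\Sigma_\epsilon E_2+o(r^2).
\end{aligned}\tag{4}
$$
*For the vanilla estimator,*
$$
\theta_\epsilon-\widehat\theta(\epsilon)=\frac{\Sigma_\epsilon^{-1}}{n_1}\sum_{S_1}\psi_i^*+o_2(n_1^{-1/2}).\tag{5}
$$
*If $H\to\Sigma_\epsilon$, all these formulas hold with $\Sigma_\epsilon^{-1}$ in place of $H^{-1}$, as printed in Xing et al. (2022). Finally, outside an event of probability $o(r^2)$, the minimizers over $\Theta$ are exactly the minimizers over $\mathbb R^d$.*

The proof is in Section 5. It uses A2 only through $b\to0$.

### 4.2 Relation to the Original Statement

**The Hessian** The step "$A_1+A_3=\Sigma_\epsilon(\widetilde\theta(\epsilon)-\theta_\epsilon)+o$" in the original sketch identifies $H$ with $\Sigma_\epsilon$. We have $H\to\Sigma_\epsilon$, and hence also the required positive definiteness, in each of the following cases:

- The generator is ideal, meaning $\mathcal P_a=\mathcal P_0$.
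- The generator improves so that $\Sigma^a_\epsilon\to\Sigma_\epsilon$.
- $n_2=o(n_1)$. Condition A2 forces this for every fixed generator with nonzero mean score.

In general, (3) shows that the printed expansion holds up to $o_2(r)$ exactly when $(\Sigma_\epsilon^{-1}H-I)(E_1+E_2)=o_2(r)$. Assumption 1 does not imply this.

**Example 1.** Consider regression with $d=1$, $\epsilon=0$, $\varepsilon\sim N(0,1)$ and $n_1=n_2=n$. Let $\mathcal P_0$ be uniform on $\{\pm1\}$ and $\mathcal P_a$ uniform on $\{\pm3\}$. Then $b=0$, $\Sigma_0=2$, $\widetilde\Sigma_0=-18$ and $H=10$. With $U_j=n^{-1}\sum_{S_j}x\varepsilon$, least squares gives exactly
$$
\widehat\theta(0)-\theta_0=U_1,\qquad \widetilde\theta(0)-\theta_0=U_1+U_2/10.
$$
This agrees with (3). The printed formula gives $5U_1+U_2/2$, and so 25 times the true excess risk.

**Remark 1 (The parameter set).** Without a restriction, the expected risk can be undefined or infinite. The clean logistic loss has no minimizer on a separable sample. For one-dimensional least squares with nonzero noise, take $P(0<|X|\le t)=1/\log(e/t)$ for $0<t\le1$. Then $X$ is bounded, but the mean squared error $\mathbb E\varepsilon^2\cdot\mathbb E(\sum x_i^2)^{-1}$ is infinite for every $n_1$. By the last assertion of Theorem 1, the formulas still hold for unrestricted estimators after discarding an event of probability $o(r^2)$.

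**Remark 2 (The remainder).** Let $\psi^0$ be the clean score at $(\theta_0,\theta_0)$, and put $J=\widetilde\Sigma_\epsilon\Sigma_0^{-1}\psi^0$. By (3), by (5) at attack strength zero, and by independence, $\mathbb E\|H(E_1+E_2)\|^2$ equals
$$
\|b\|^2+\frac{\mathbb E_{\mathcal P_0}\|\alpha\psi^*-(1-\alpha)J\|^2+\alpha(1-\alpha)\operatorname{tr}\operatorname{Var}_{\mathcal P_a}\psi^*}{n_1}+o(r^2).
$$
Suppose that $\mathbb E_{\mathcal P_0}\|\psi^*\|^2$, $\mathbb E_{\mathcal P_0}\|J\|^2$ and $\operatorname{tr}\operatorname{Var}_{\mathcal P_a}\psi^*$ stay away from zero. Then so does the numerator: use its first term for $\alpha$ near $0$ or $1$, and its second term otherwise. The leading term of (4) thus has exact order $r^2$ and dominates the remainder, whatever the ratio $n_2/n_1$.

## 5 Proof of Theorem 1

Constants do not depend on $n_1$. Write $U=O_2(r)$ if the variables $\|U\|^2/r^2$ are uniformly integrable. This property is preserved by sums and bounded linear maps, and it holds when $U=o_2(r)$. Since $r\to0$, it implies
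$$
\mathbb E\|U\|^2=O(r^2),\qquad \mathbb E\big[\|U\|^21\{\|U\|>\delta\}\big]=o(r^2)\quad\text{for each }\delta>0.\tag{6}
$$

### 5.1 An Integral Bound for Convex Minimizers

**Lemma 1.** *Let $K\subset\mathbb R^d$ be a fixed compact neighborhood of $0$. For each $n_1$, let $\widehat v$ minimize a random convex function $F$ over $K$. Suppose that at each $v\in K$ the function $F$ has a subgradient*
$$
G(v)=H(v-w)+\zeta(v)+\xi(v),
$$
*with jointly measurable terms that satisfy the following conditions.*

*(i) $\|H\|\le\Lambda$ and $x^\top Hx\ge\lambda\|x\|^2$ for all $x$, where $\lambda,\Lambda>0$ are constants.*

*(ii) $\|\zeta(v)\|\le\omega(M+\|v\|)$, where $M\ge r+\|w\|$, $M=O_2(r)$, and $\omega$ is a fixed nondecreasing function with $\omega(t)=o(t)$ as $t\to0$.*

*(iii) $\mathbb E\|\xi(v)\|^4\le Cr^4(r+\|v\|)^{1/2}$ for each nonrandom $v\in K$.*

*Then $\widehat v=w+o_2(r)$.*

*Proof.* Put
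$$
D=\|\widehat v-w\|,\qquad T=\int_K\frac{\|\xi(v)\|^4}{(r+\|v\|)^{d+2}}\,dv.
$$
By Fubini's theorem and (iii),
$$
\mathbb ET\le Cr^4\int_{\mathbb R^d}(r+\|v\|)^{-d-3/2}\,dv=O(r^{5/2}).
$$
Fix $\eta\in(0,1)$. Choose $\delta>0$ so that $K$ contains the ball of radius $3\delta/\eta$ about $0$, and so that $\omega(3t/\eta)\le\lambda t/16$ for $0<t\le\delta$. We claim that, for every outcome,
$$
D^2\le\eta^2M^2+C_\eta\big(M^21\{M>\delta\}+T\big).\tag{7}
$$
The lemma follows by taking expectations, using (6), and letting first $n_1\to\infty$ and then $\eta\to0$.

Since $D\le\operatorname{diam}K+M$, the claim is clear if $M>\delta$. It is also clear if $D\le\eta M$. In the remaining case put $t=\min(D,\delta)$, so that $\eta M\le t$ and $D\le C_\eta t$. Let $a=(\widehat v-w)/D$ and $\kappa=\lambda/(6\Lambda)$, and consider the ball
$$
B=\big\{v=w+\tfrac t2(a+y):\ \|y\|\le\kappa\big\}.
$$
For $v\in B$ we have $M+\|v\|\le2M+t\le3t/\eta$. Hence $v\in K$ and $\|\zeta(v)\|\le\lambda t/16$.

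Because $t\le D$, we can write $\widehat v-v=(D-t/2)(a+y')$ with $\|y'\|\le\kappa$. Convexity gives $G(v)^\top(\widehat v-v)\le F(\widehat v)-F(v)\le0$. Therefore
$$
0\ge G(v)^\top(a+y')\ge\frac t2(\lambda-3\Lambda\kappa)-2\|\zeta(v)\|-2\|\xi(v)\|\ge\frac{\lambda t}8-2\|\xi(v)\|.
$$
So $\|\xi\|\ge\lambda t/16$ on all of $B$, a ball of radius $\kappa t/2$. It follows that
$$
T\ge(\lambda t/16)^4\,(3t/\eta)^{-d-2}\operatorname{vol}(B)=c_\eta t^2
$$
with $c_\eta>0$. Together with $D\le C_\eta t$, this proves (7). ∎

### 5.2 Increments of the Score

If $\epsilon>0$, the quantity $R(\theta,\epsilon)+R(-\theta,\epsilon)-2R(0,\epsilon)$ is at least $\epsilon\|\theta\|$ for classification and at least $4\epsilon\|\theta\|\,\mathbb E|Y_{\theta_0}|$ for regression. Differentiability at $\theta_\epsilon$ therefore forces $\theta_\epsilon\ne0$, except in the regression model $Y_{\theta_0}\equiv0$. In that model the theorem is trivial: all estimators and both $E_j$ vanish once the inputs in $S_1$ span $\mathbb R^d$, which fails with exponentially small probability. We may thus assume that $\epsilon\|\theta\|$ and $\epsilon u(\theta)$ are smooth near $\theta_\epsilon$.

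**Lemma 2.** *Let $\theta=\theta_\epsilon+v$ and $\beta=\theta_0+z$ lie in $\Theta$, and put $t=\|v\|+\|z\|$. The following hold under $\mathcal P_k$ for $k\in\{0,a\}$, uniformly in $n_1$.*

*(a) $\psi(\theta,\beta)-\psi^*=|\varepsilon|q(v)+\Delta(v,z)$, where $q$ is nonrandom and does not depend on $k$, and*
$$
\|q(v)\|\le C\|v\|,\qquad\mathbb E\|\Delta\|\le Ct,\qquad\mathbb E\|\Delta\|^4\le C\sqrt t.
$$

*(b) $\Psi_k$ is jointly differentiable at $(\theta_\epsilon,\theta_0)$, with bounded derivative.*

*Proof.* In both models we will have $\|\Delta\|\le C(1+\|X\|)^2$. The fourth-moment bound then follows from the first-moment bound, since $\mathbb E\|\Delta\|^4\le(\mathbb E\|\Delta\|\,\mathbb E\|\Delta\|^7)^{1/2}$.

*Classification.* Take $q=0$. Part (a) follows from (2) and the bounds
$$
\|\phi_\pm\|\le\|X\|+\epsilon,\qquad
\|\phi_\pm(\theta)-\phi_\pm(\theta_\epsilon)\|\le C(1+\|X\|)^2\|v\|,\qquad
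P(Y_\beta\ne Y_{\theta_0}\mid X)\le\|X\|\|z\|.
$$
For (b), write $\Psi_k=\mathbb E[f_\beta\phi_++(1-f_\beta)\phi_-]$. Near $(\theta_\epsilon,\theta_0)$, the first two derivatives of the integrand are bounded by $C(1+\|X\|)^3$.

*Regression.* For $\epsilon=0$ the score (1) is affine and both claims are immediate, so let $\epsilon>0$. Put $h=\theta-\beta$, $h_*=\theta_\epsilon-\theta_0$, and
$$
s(h)=\operatorname{sgn}(X^\top h-\varepsilon),\qquad m(h)=\mathbb E|X^\top h-\varepsilon|,\qquad\mu(h)=\mathbb E[Xs(h)].
$$
The function $m$ is convex and Lipschitz, and $\mu$ is a bounded subgradient of it. By (1),
$$
\Psi_k(\theta,\beta)=2\mathbb E[XX^\top]h+2\epsilon^2\theta+2\epsilon m(h)u(\theta)+2\epsilon\|\theta\|\mu(h).\tag{8}
$$
Vary only $\theta$ if $k=0$, and only $\beta$ if $k=a$. By B1 the left side is then differentiable at the base point, so solving (8) for $\mu$ gives
$$
\|\mu(h)-\mu(h_*)\|\le C\|h-h_*\|.\tag{9}
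$$
The subgradient inequalities at $h_*$ and $h$ now give
$$
0\le m(h)-m(h_*)-\mu(h_*)^\top(h-h_*)\le C\|h-h_*\|^2.
$$
Thus $m$ is differentiable at $h_*$, and by (8) so is $\mu$, both uniformly in $n_1$. The product rule in (8) proves (b).

For (a), take $q(v)=2\epsilon\{u(\theta)-u(\theta_\epsilon)\}$. Since $\big||X^\top h_*-\varepsilon|-|\varepsilon|\big|\le C\|X\|$, formula (1) gives
$$
\|\Delta\|\le C(1+\|X\|)^2t+C\|X\|_\infty|s(h)-s(h_*)|.
$$
Let $\tau=\|h-h_*\|_1$ and let $e_1,\dots,e_d$ be the standard basis. Then
$$
\|X\|_\infty|s(h)-s(h_*)|\le\sum_{j=1}^dX_j\{s(h_*+\tau e_j)-s(h_*-\tau e_j)\}.
$$
Indeed, every summand is nonnegative, and when $|X_j|=\|X\|_\infty$ both $X^\top h$ and $X^\top h_*$ lie between the two numbers $X^\top(h_*\pm\tau e_j)$. By (9), the sum has mean $O(\tau)=O(t)$. ∎

### 5.3 Completing the Proof

For independent centered vectors, expanding the fourth power gives
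$$
\mathbb E\Big\|\sum_{i=1}^nU_i\Big\|^4\le3n^2\max_i\mathbb E\|U_i\|^4.\tag{10}
$$
If the $\|U_i\|^2$ are merely uniformly integrable, the average of the $U_i$ is still $O_2(n^{-1/2})$. To see this, split each $U_i$ into a bounded centered part, to which (10) applies, and a centered part of arbitrarily small variance.

We have $\|\psi^*\|\le C(1+|\varepsilon|)(1+\|X\|)^2$ with independent factors, so $\|\psi^*\|^2$ is uniformly integrable. Also $\Psi_0(\theta_\epsilon,\theta_0)=0$. Hence
$$
Z=\frac1N\sum_{S_1,S_2}\psi_i^*=b+O_2(N^{-1/2})
\quad\text{and}\quad
W=\frac1N\sum_{S_1,S_2}(|\varepsilon_i|-\mathbb E|\varepsilon|)
$$
are both $O_2(r)$.

**The expansion** Let $z=\widehat\theta(0)-\theta_0$ if $n_2>0$, and $z=0$ if $n_2=0$. Suppose for the moment that $z=O_2(r)$. We apply Lemma 1 with $F(v)=\widetilde R(\theta_\epsilon+v,\epsilon)$, $K=\Theta-\theta_\epsilon$, and
$$
w=-H^{-1}\{Z+(1-\alpha)\widetilde\Sigma_\epsilon z\},\qquad M=r+\|w\|+\|z\|+|W|=O_2(r).
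$$
Condition (i) holds by hypothesis and Lemma 2(b). Define
$$
\xi(v)=\frac1N\sum_{S_1}\{\Delta_i(v,0)-\mathbb E\Delta_i(v,0)\}
+\frac1N\sum_{S_2}\{\Delta_i(v,z)-\mathbb E[\Delta_i(v,z)\mid S_1]\}.
$$
Apply (10) to the first sum, and conditionally on $S_1$ to the second. Lemma 2(a) and Jensen's inequality give condition (iii):
$$
\mathbb E\|\xi(v)\|^4\le CN^{-2}\,\mathbb E(\|v\|+\|z\|)^{1/2}\le Cr^4(r+\|v\|)^{1/2}.
$$
By Lemma 2(a), the average score at $\theta_\epsilon+v$ is exactly
$$
\begin{aligned}
G(v)=Z&+\alpha\{\Psi_0(\theta_\epsilon+v,\theta_0)-\Psi_0(\theta_\epsilon,\theta_0)\}\\
&+(1-\alpha)\{\Psi_a(\theta_\epsilon+v,\theta_0+z)-\Psi_a(\theta_\epsilon,\theta_0)\}+Wq(v)+\xi(v).
\end{aligned}
$$
By Lemma 2(b), this equals $H(v-w)+\zeta(v)+\xi(v)$ with
$$
\|\zeta(v)\|\le\omega_0(\|v\|+\|z\|)+C|W|\|v\|,
$$
where $\omega_0$ is fixed, nondecreasing and $o(t)$ at zero. So (ii) holds with $\omega(t)=\omega_0(t)+Ct^2$, and Lemma 1 yields
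$$
\widetilde\theta(\epsilon)-\theta_\epsilon=w+o_2(r).\tag{11}
$$

When $n_2=0$, the supposition on $z$ holds trivially and (11) is (5). At attack strength zero, (5) gives $\widehat\theta(0)-\theta_0=O_2(n_1^{-1/2})$. The supposition, and with it (11), therefore holds for every $n_2$.

**The risk** Suppose $|\varphi(x)|\le C\|x\|^2$ and $\varphi(x)=o(\|x\|^2)$ at zero, uniformly in $n_1$. Splitting at $\|U\|=\delta$ and using (6) shows that $\mathbb E\varphi(U)=o(r^2)$ whenever $U=O_2(r)$. We use this twice.

First take $U=z$ and
$$
\varphi(x)=\|\Psi_a(\theta_\epsilon,\theta_0+x)-\Psi_a(\theta_\epsilon,\theta_0)-\widetilde\Sigma_\epsilon x\|^2,\qquad x\in\Theta-\theta_0.
$$
This gives the second formula in (3), and (11) then gives the first. Next take $U=\widetilde\theta(\epsilon)-\theta_\epsilon$ and
$$
\varphi(x)=R(\theta_\epsilon+x,\epsilon)-R(\theta_\epsilon,\epsilon)-\tfrac12\|x\|_{\Sigma_\epsilon}^2,\qquad x\in K.
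$$
This gives the first line of (4). The second follows from (3) and the Cauchy–Schwarz inequality, since $E_1,E_2=O_2(r)$.

**The last two assertions** If $H\to\Sigma_\epsilon$, replacing $H^{-1}$ by $\Sigma_\epsilon^{-1}$ changes each $E_j$ by $(\Sigma_\epsilon^{-1}H-I)E_j=o_2(r)$. This gives the printed formulas.

Finally, (7) holds for every minimizer over $K$, so all of them have norm at most $C(M+\sqrt T)$. By (6) and Markov's inequality, they are all interior outside an event of probability $o(r^2)$. An interior minimizer of a convex function is global. The set of global minimizers is convex and then misses $\partial K$, so it lies inside $K$. The same argument applies to the clean and vanilla estimators. ∎

## 6 Conclusion

The label cost–generator cost decomposition follows from inequality (7) and moment bounds at nonrandom points. One application of that inequality gives consistency, the linear expansion and the expected risk. The expansion inverts the Hessian of the training mixture, and it reduces to the formula of Xing et al. (2022) when that Hessian approaches the one under the real distribution. The constants in the volume argument depend on $d$, and we make no claim for growing dimension.
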